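\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\dist}{{\rm dist}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Approximating the covariance ellipsoid by a union of polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson showed that the covariance ellipsoid ${\cal B}$ of a random vector in $\R^d$ can be approximated by a union of intersections of slabs. His set uses only $O(d)$ slabs, but the number of intersections is exponential in $d$. We ask how long such a union really has to be.

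For every fixed $D>1$ we show that the least total number of facets of polytopes $P_1,...,P_M$ that satisfy ${\cal B} \subset \bigcup_i P_i \subset D{\cal B}$ is $d^{2+1/(D^2-1)}$, up to a power of $\log d$. We also find the tradeoff between the number of polytopes and the number $n$ of facets that each may have. As $n$ crosses $d^{D^2/(D^2-1)}$, the required number of polytopes drops from a stretched exponential in $d$ to the order of $d/\log n$.

The lower bounds rest on a dimension-free reverse form of the S-inequality: among polyhedra with a given number of facets and a given gaussian measure, the cube loses measure fastest when it is shrunk, up to logarithmic factors in the exponent.
\end{abstract}

\section{Introduction}
Let $X$ be a centred random vector in $\R^d$ whose covariance is invertible. Its covariance ellipsoid is
$$
{\cal B}=\{v \in \R^d : \E \inr{X,v}^2 \leq 1\},
$$
and, following \cite{Men}, a set ${\cal K}$ is called an $\eta$-approximation of ${\cal B}$ when $(1-\eta){\cal K} \subset {\cal B} \subset (1+\eta){\cal K}$.

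A polytope needs exponentially many facets to be such an approximation, and it has been known for some time that giving up convexity helps. Cheang and Barron \cite{CB} approximated the Euclidean ball $B_2^d$ by a weighted vote among $O(d^2/\eta^2)$ halfspaces. Artstein-Avidan, Friedland and Milman \cite{AFM} did so with a majority vote among $O(d\eta^{-2}\log(2/\eta))$ slabs, that is, sets of the form $\{v : |\inr{z,v}| \leq \alpha\}$. Mendelson then showed that the slabs can be generated from a sample, even if $X$ is heavy-tailed.

\begin{Theorem} \label{thm:men} \cite{Men}
Let $0<\eta<1/10$ and assume that $\|\inr{X,v}\|_{L_3} \leq R\|\inr{X,v}\|_{L_2}$ for all $v$. From $c(R)d\eta^{-4}\log(2/\eta)$ independent copies of $X$ one can build $n \sim d\eta^{-2}\log(2/\eta)$ slabs such that, with probability at least $1-2\exp(-c_1\eta^2n)$, the set ${\cal K}$ of points that lie in at least $(1/2-\eta)n$ of them satisfies ${\cal B} \subset {\cal K} \subset (1+c_2\eta){\cal B}$.
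\end{Theorem}

In \cite{Men} the set ${\cal K}$ is presented as a union of intersections of slabs. Written that way it is enormous, since there is one intersection for every choice of $(1/2-\eta)n$ slabs out of $n$. It therefore has exponentially many convex pieces, just as an approximating polytope has exponentially many facets. The question studied here is whether this can be avoided: \emph{how many intersections does the union need, and how long must they be?}

It is convenient to use the following normalization, and to allow arbitrary halfspaces. We say that a set is a polyhedron with at most $n$ facets if it is an intersection of at most $n$ closed halfspaces; a slab counts as two.

\begin{Definition}
Let $D>1$. Polyhedra $P_1,...,P_M$ form a $D$-cover of ${\cal B}$ if
$$
{\cal B} \subset \bigcup_{i=1}^M P_i \subset D{\cal B}.
$$
The size of the cover is the sum of the numbers of facets of its pieces. Denote by $F(d,D)$ the least size of a $D$-cover, and by $M(d,n,D)$ the least number of pieces in a $D$-cover whose pieces have at most $n$ facets each.
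\end{Definition}

By linear invariance, neither quantity depends on the ellipsoid. Up to a dilation, the union of a $D$-cover is an $\eta$-approximation for $D=(1+\eta)/(1-\eta)$. The exponent that governs the problem is
$$
\kappa=\frac{D^2}{D^2-1}=\frac{(1+\eta)^2}{4\eta}.
$$

Let us fix some notation before stating the results. Positive constants are denoted by $c,c_1,c_2,...$, and need not be the same at each appearance. We write $a \sim_{D,\eps} b$ when $a/b$ is bounded from above and from below by positive constants that depend only on $D$ and $\eps$. The standard gaussian measure on $\R^d$ is $\gamma$; the vectors $G,G'$ are independent and distributed according to $\gamma$; and $g$ is a standard gaussian variable.

\begin{Theorem} \label{thm:size}
For every $D>1$ there are constants $c$ and $d_0$, depending only on $D$, such that for $d \geq d_0$,
$$
\frac{d^{1+\kappa}}{\log^c d} \leq F(d,D) \leq d^{1+\kappa}\log^c d.
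$$
The upper bound is attained by a union of at most $cd\log d$ intersections of slabs.
\end{Theorem}

Thus a polynomial size suffices for every fixed accuracy, and the degree of the polynomial is exactly $1+\kappa$. It equals $3$ when $D=\sqrt{2}$ and grows like $1/(4\eta)$ as $\eta \to 0$. The lower bound holds for arbitrary polytopes, which need not be symmetric or contain the origin.

The next result shows how the size is divided between the number of pieces and their complexity.

\begin{Theorem} \label{thm:tradeoff}
For every $D>1$ and $\eps>0$ there are constants $c$ and $d_0$, depending only on $D$ and $\eps$, such that for $d \geq d_0$:
\begin{description}
\item{$(1)$} If $d^{1+\eps} \leq n \leq d^\kappa$ then
$$
\frac{1}{\log^c d} \cdot n\left(\frac{d}{n}\right)^{D^2} \leq \log M(d,n,D) \leq \log^c d \cdot n\left(\frac{d}{n}\right)^{D^2}.
$$
\item{$(2)$} If $d^{\kappa+\eps} \leq n \leq e^d$ then $M(d,n,D) \sim_{D,\eps} d/\log n$.
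\end{description}
In both cases the upper bound is attained by intersections of slabs.
\end{Theorem}

When $n$ is close to $d$, as it is in Theorem \ref{thm:men}, an almost exponential number of pieces is therefore unavoidable. That number remains a stretched exponential for $n=d^\alpha$ and any $\alpha<\kappa$, and becomes sublinear as soon as $\alpha>\kappa$.

\begin{Remark}
The order of the two operations matters. Suppose that $B_2^d \subset {\cal K} \subset DB_2^d$ and that ${\cal K}$ is an \emph{intersection} of $M$ \emph{unions} of halfspaces. Then the sphere $2DS^{d-1}$ is covered by $M$ convex sets that miss $B_2^d$. Each meets that sphere within a cap of relative measure at most $\exp(-d/(8D^2))$, and so $M \geq \exp(d/(8D^2))$.
\end{Remark}

Covers of nearly optimal size can also be found when ${\cal B}$ is unknown, with a sample size that is linear in $d$.

\begin{Corollary} \label{cor:sample}
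Let $D>1$ and $\eps>0$, and assume that $\|\inr{X,v}\|_{L_4} \leq R\|\inr{X,v}\|_{L_2}$ for all $v$. There are constants $c_1,c_2,d_0$, depending only on $D,\eps$ and $R$, and a procedure which, for $d \geq d_0$, receives $c_1d$ independent copies of $X$ and with probability at least $1-2\exp(-c_2d)$ returns a $D$-cover of ${\cal B}$ of size at most $d^{1+\kappa+\eps}$.
\end{Corollary}

\vskip0.4cm
The main difficulty is in the lower bounds. If a few polyhedra cover $\sqrt{d}B_2^d$, one of them, say $P$, has a substantial gaussian measure. If in addition $P \subset D\sqrt{d}B_2^d$, then shrinking $P$ by slightly more than $D$ leaves almost no measure. One has to show that so steep a loss requires many facets.

The S-inequality of Lata{\l}a and Oleszkiewicz \cite{LO} says that among symmetric convex sets of a given gaussian measure, a slab loses measure most slowly when it is shrunk. What is needed here is the opposite extreme.

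\begin{Theorem} \label{thm:dilation}
For every $D_0 \geq 1$ there is a constant $c=c(D_0)$ with the following property. Let $P \subset \R^d$ be a polyhedron with at most $n$ facets, let $1 \leq \phi \leq n$, and assume that $\gamma(P) \geq e^{-\phi}$. Then for $1 \leq D \leq D_0$,
$$
\gamma(D^{-1}P) \geq \exp\left(-c\log^{10}(en) \cdot n^{1-1/D^2}\phi^{1/D^2}\right).
$$
\end{Theorem}

The estimate is sharp up to the logarithmic factor. Indeed, if $nPr(|g|>a)=\phi/2$ then the cube $P=[-a,a]^n$ has measure at least $e^{-\phi}$, whereas by \eqref{eq:tails} below,
$$
\gamma(D^{-1}P) \leq \exp\left(-c\,n^{1-1/D^2}\phi^{1/D^2}/\sqrt{\log(en)}\right).
$$
In probabilistic terms, the case $\phi=1$ says that if $g_1,...,g_n$ are centred and jointly gaussian, with arbitrary variances and correlations, and ${\rm Med}$ is the median of $\max_j|g_j|$, then for $0<\theta<1$,
$$
Pr\left(\max_{j \leq n}|g_j| \leq \theta\,{\rm Med}\right) \geq \exp\left(-c(\theta)\,n^{1-\theta^2}\log^{10}(en)\right).
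$$

The closest earlier estimates we know of are of two kinds. The first comes from Nazarov's bound on the gaussian surface area of a polyhedron (see \cite{KOS}). In this line, De, Nadimpalli and Servedio \cite{DNS} showed that the derivative of $s \mapsto \gamma(sP)$ at $s=1$ is $O(\log n)$; see also \cite{Vij}. Being additive, such a bound says nothing about $\gamma(D^{-1}P)$ once $D-1$ exceeds a multiple of $1/\log n$. The second is \v{S}id\'{a}k's inequality \cite{Sid}, which bounds the measure of an intersection of slabs from below by the product of their measures. It gives the conclusion of Theorem \ref{thm:dilation} when that product is itself at least $e^{-\phi}$, but for strongly correlated slabs it may give only $e^{-cn}$. Small-ball estimates such as those in \cite{PTV} go in the other direction. Finally, \cite{DNS} and \cite{GHK} approximate the ball by a single polytope in the weaker sense of measure. There the optimal number of facets (for the gaussian measure) or of vertices (for volume) is $\exp(\Theta(\sqrt{d}))$.

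The upper bounds in Theorems \ref{thm:size} and \ref{thm:tradeoff} combine familiar ideas. The gap between the gaussian tails at $t$ and at $Dt$ underlies Indyk's asymmetric embeddings \cite{Ind}. Boosting a one-sided random test by taking a union of independent copies is as in Ajtai's circuits for approximate majority \cite{Ajt}. The passage from a coarse net to the sphere follows \cite{Men}.

\begin{Remark}
We do not determine the powers of the logarithms in Theorem \ref{thm:size}, in part $(1)$ of Theorem \ref{thm:tradeoff}, or in Theorem \ref{thm:dilation}. In particular, we do not know if the cube is exactly extremal among intersections of $n$ slabs.
\end{Remark}

Section \ref{sec:method} explains the idea behind Theorem \ref{thm:dilation}. All the proofs are in Section \ref{sec:proofs}.

\section{The averaging method} \label{sec:method}
This section is informal and is not used in the proofs. Consider first $D=\sqrt{2}$ and $P=\{x : \inr{z_j,x} \leq 1, \ j \leq n\}$. Suppose that $D^{-1}P$ has measure $e^{-k}$, and think of this as saying that $G$ typically violates about $k$ unrelated constraints of $D^{-1}P$. Two observations suggest the answer.
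\begin{description}
\item{$\bullet$} \emph{Independent copies share constraints.} If the $j$-th constraint is violated with probability $p_j$, then on average $G$ and $G'$ have $\sum_j p_j^2 \geq k^2/n$ violated constraints in common.
\item{$\bullet$} \emph{Averaging amplifies a shared violation.} If $\inr{z_j,G}$ and $\inr{z_j,G'}$ both exceed $1/\sqrt{2}$, then the standard gaussian vector $(G+G')/\sqrt{2}$ violates the $j$-th constraint of $P$ itself.
\end{description}
One is led to expect that $k^2/n \lesssim \phi$, which is the estimate in Theorem \ref{thm:dilation}.

There are two obstacles. Counting violated constraints is meaningless when many of them nearly coincide. And the argument averages $D^2$ copies of $G$, whereas in an accurate approximation $D^2$ is only slightly larger than $1$. The proof deals with them as follows.
\begin{description}
\item{$(a)$} Replace the measure of $P$ by the mean square distance from $G$ to $P$, and apply an affine map after which $P$ contains $B_2^d$.
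\item{$(b)$} Replace the indicators of the violated constraints by the Lagrange multipliers $\lambda_j(G)$ of a smoothed projection of $G$ onto $D^{-1}P$. Constraints that nearly coincide then share their weight. The smoothing makes $(\sqrt{\lambda_j})_{j \leq n}$ a Lipschitz function of $G$.
\item{$(c)$} Let $m_j$ be the mean of $G$ when it is weighted by $\lambda_j$. Instead of asking that $G'$ violate the $j$-th constraint as well, ask only that it have a large component in the direction of $m_j$. The level of that request can be tuned continuously, so it plays the role of a fractional number of copies.
\item{$(d)$} Combine the constraints that pass both tests into one linear functional, which separates an average of $G$ and $G'$ from $P$. Its length is controlled by the Poincar\'{e} inequality and the Lipschitz property from $(b)$. This is the substitute for independence of the constraints.
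\item{$(e)$} Return from distances to measures by adding a little noise and estimating relative entropy.
\end{description}

Theorem \ref{thm:dilation} shows that a cover with polynomially many pieces has at least one piece with about $d^\kappa$ facets. The additional factor of $d$ in Theorem \ref{thm:size} has a different source. Any $d/\log^3d$ of the pieces can be avoided by an affine subspace of small codimension that passes close to the origin, and the other pieces must cover the section of the ball by that subspace.

\section{Proofs} \label{sec:proofs}
The Euclidean norm of a vector, and the Hilbert-Schmidt norm of a matrix or a tensor, are denoted by $\|\cdot\|_2$. Set $Q(t)=Pr(|g|>t)$. We use the elementary estimates
\begin{equation} \label{eq:tails}
\frac{c}{1+t}e^{-t^2/2} \leq Q(t) \leq e^{-t^2/2} \ \ \ (t \geq 0),
\end{equation}
\begin{equation} \label{eq:chi}
\gamma(\sqrt{d}B_2^d) \geq \frac{1}{2}, \ \ \ \ \ \gamma\bigl((1-\delta)\sqrt{d}B_2^d\bigr) \leq e^{-\delta^2d} \ \ \ (0<\delta<1),
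\end{equation}
as well as gaussian integration by parts, the Poincar\'{e} inequality ${\rm Var}f(G) \leq \E\|\nabla f(G)\|_2^2$, and the concentration inequality $Pr(f(G)>\E f(G)+u) \leq e^{-u^2/2}$ for $1$-Lipschitz functions (see \cite{BLM}).

Let $\Ent(U)$ be the relative entropy of the law of a random vector $U$ with respect to $\gamma$. In terms of the differential entropy $h(U)$,
\begin{equation} \label{eq:ent}
\Ent(U)=-h(U)+\frac{1}{2}\E\|U\|_2^2+\frac{d}{2}\log(2\pi).
\end{equation}
Talagrand's inequality \cite{Tal} states that $U$ and $G$ can be coupled so that $\E\|U-G\|_2^2 \leq 2\Ent(U)$. Also, since relative entropy does not increase when the same map is applied to both measures,
\begin{equation} \label{eq:event}
Pr(U \in A) \geq \frac{1}{2} \ \ \ {\rm implies} \ \ \ \log\frac{1}{\gamma(A)} \leq 2\Ent(U)+2\log 2.
\end{equation}

We begin by putting a polyhedron in a convenient position.

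\begin{Lemma} \label{lemma:position}
Let $P$ be an intersection of $n$ halfspaces with $\gamma(P) \geq e^{-\phi}$. Let $\mu$ and $\Sigma$ be the mean and the covariance of $\gamma$ conditioned on $P$, and set $P_0=\Sigma^{-1/2}(P-\mu)$. Then:
\begin{description}
\item{$(1)$} $\Sigma \preceq Id$, and $\|\mu\|_2^2+\|Id-\Sigma^{1/2}\|_2^2 \leq \|\mu\|_2^2+\tr(\Sigma-Id-\log\Sigma) \leq 2\phi$.
\item{$(2)$} $P_0=\{x : \inr{z_j,x} \leq 1, \ 1 \leq j \leq n\}$ for some $z_1,...,z_n \in B_2^d$.
\item{$(3)$} $\E\,\dist^2(G,P_0) \leq 8\phi$.
\end{description}
\end{Lemma}

\begin{proof}
Let $W$ be distributed according to $\gamma$ conditioned on $P$. It has a density, so $\Sigma$ is invertible, and $\Ent(W)=\log(1/\gamma(P)) \leq \phi$. By the Brascamp-Lieb inequality \cite{BL}, conditioning $\gamma$ on a convex set does not increase the variance of any linear functional; hence $\Sigma \preceq Id$. The gaussian law has the largest differential entropy for a given covariance, and therefore \eqref{eq:ent} gives
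$$
2\Ent(W) \geq \|\mu\|_2^2+\tr(\Sigma-Id-\log\Sigma).
$$
Part $(1)$ follows because $s^2-1-2\log s \geq (1-s)^2$ for $s>0$.

The vector $W_0=\Sigma^{-1/2}(W-\mu)$ is centred, isotropic and log-concave, and takes its values in $P_0$. Let $\{\inr{u,\cdot} \leq \alpha\}$, $\|u\|_2=1$, be one of the halfspaces that define $P_0$. Then $\zeta=\alpha-\inr{u,W_0}$ is a nonnegative log-concave variable with mean $\alpha$ and variance $1$. Every nonnegative log-concave variable satisfies $\E\zeta^2 \leq 2(\E\zeta)^2$ (see \cite{KPB}). Thus $\alpha \geq 1$, which proves $(2)$.

Finally, $W-W_0=\mu+(\Sigma^{1/2}-Id)W_0$, so $\E\|W-W_0\|_2^2 \leq 2\phi$ by $(1)$. By Talagrand's inequality there is a coupling with $\E\|G-W\|_2^2 \leq 2\phi$, and then $\E\|G-W_0\|_2^2 \leq 8\phi$.
\end{proof}

\subsection{Dilations of polyhedra}
Here we prove Theorem \ref{thm:dilation}; in this section constants depend only on $D_0$. By repeating halfspaces we may assume that there are exactly $n$ of them. Set
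$$
L=\log(en), \ \ \ \ \delta=\frac{1}{L}, \ \ \ \ \rho=(1+\delta)D, \ \ \ \ k=n\left(\frac{\phi}{n}\right)^{1/\rho^2}.
$$
Then $1<\rho \leq 2D_0$. Since $\rho^{-2} \geq D^{-2}-2\delta$ and $n^{2\delta} \leq e^2$,
\begin{equation} \label{eq:k}
1 \leq \phi \leq k \leq e^2n^{1-1/D^2}\phi^{1/D^2}.
\end{equation}
Let $P_0$ and $z_1,...,z_n$ be as in Lemma \ref{lemma:position}. Most of the work goes into showing that $G$ can be moved into $D^{-1}P_0$, with some room to spare, by a short displacement.

\begin{Theorem} \label{thm:move}
There is a smooth map $x:\R^d \to \R^d$ such that $\E\|G-x(G)\|_2^2 \leq cL^7k$ and, with probability at least $3/4$,
$$
\max_{j \leq n}\inr{z_j,x(G)} \leq \frac{1}{D}-\frac{\delta}{4\rho}.
$$
\end{Theorem}

To define the map, put
$$
a=\frac{1+\delta/2}{\rho}=\frac{1}{D}-\frac{\delta}{2\rho}, \ \ \ \ \ \beta=4\rho L\log(12D_0n),
$$
and note that $\rho \leq \beta \leq cL^2$ and $L/\beta \leq \delta/(4\rho)$. For $y \in \R^d$ let $x(y)$ be the minimizer of the strongly convex function
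$$
x \mapsto \frac{1}{2}\|y-x\|_2^2+\frac{1}{\beta}\sum_{j=1}^n \exp\bigl(\beta(\inr{z_j,x}-a)\bigr),
$$
and set
$$
\lambda_j(y)=\exp\bigl(\beta(\inr{z_j,x(y)}-a)\bigr), \ \ \ \ w(y)=y-x(y), \ \ \ \ A(y)=\sum_{j=1}^n \lambda_j(y)\, z_j \otimes z_j.
$$
The minimizer is characterized by $w=\sum_j\lambda_jz_j$. By the inverse function theorem $x$ is smooth, and
\begin{equation} \label{eq:derivatives}
\nabla x=(Id+\beta A)^{-1}, \ \ \ \ \nabla w=\beta A(Id+\beta A)^{-1}, \ \ \ \ \nabla\lambda_j=\beta\lambda_j(Id+\beta A)^{-1}z_j.
\end{equation}
Inside expectations these functions are evaluated at $G$. The two quantities to follow are
$$
\Lambda=\E\sum_{j=1}^n\lambda_j \ \ \ \ {\rm and} \ \ \ \ \Delta=\E\inr{w,G}.
$$

\begin{Lemma} \label{lemma:multipliers}
Each function $\sqrt{\lambda_j}$ is $\sqrt{\beta}$-Lipschitz. If $v_1,...,v_n$ belong to the unit ball of a Euclidean space then, pointwise,
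\begin{equation} \label{eq:jacobian}
\Bigl\|\sum_{j=1}^n v_j \otimes \nabla\lambda_j\Bigr\|_2^2 \leq \beta\sum_{j=1}^n\lambda_j.
\end{equation}
Moreover,
\begin{equation} \label{eq:basic}
\rho\Delta \geq \left(1+\frac{\delta}{4}\right)\Lambda-1, \ \ \ \ \Lambda \leq 3D_0n, \ \ \ \ \E\|w\|_2^2 \leq \beta\Lambda+1.
\end{equation}
\end{Lemma}

\begin{proof}
Let $J$ be the matrix whose columns are $\nabla\lambda_j/\sqrt{\lambda_j}$. By \eqref{eq:derivatives},
$$
JJ^*=\beta^2(Id+\beta A)^{-1}A(Id+\beta A)^{-1} \preceq \beta\,Id.
$$
This proves the Lipschitz estimate. In particular, $\lambda_j$ and $\nabla\lambda_j$ grow at most polynomially, so all the expectations below are finite and integration by parts is justified. If $V$ is the matrix whose columns are $\sqrt{\lambda_j}v_j$, then the left-hand side of \eqref{eq:jacobian} is $\|VJ^*\|_2^2 \leq \beta\|V\|_2^2$, and \eqref{eq:jacobian} follows.

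Integrating by parts, $\Delta=\E\,\tr\bigl(\beta A(Id+\beta A)^{-1}\bigr)$. The matrix $A$ is positive semidefinite, its rank is at most $n$ and its trace is at most $\sum_j\lambda_j$. Hence
\begin{equation} \label{eq:Delta-upper}
\Delta \leq \min\{n,\beta\Lambda\}.
\end{equation}
In the other direction, $\inr{z_j,x}=a+\beta^{-1}\log\lambda_j$, and $s\log s \geq -Ls-1/n$ for every $s>0$. Therefore
$$
\inr{w,x}=a\sum_{j=1}^n\lambda_j+\frac{1}{\beta}\sum_{j=1}^n\lambda_j\log\lambda_j \geq \left(a-\frac{L}{\beta}\right)\sum_{j=1}^n\lambda_j-\frac{1}{\beta}.
$$
Since $G=w+x$, the choice of $a$ and $\beta$ gives
$$
\rho\Delta \geq \rho\,\E\|w\|_2^2+(1+\delta/4)\Lambda-1.
$$
Together with \eqref{eq:Delta-upper} this yields all three parts of \eqref{eq:basic}.
\end{proof}

It remains to bound $\Lambda$. Define $T \geq 1$ by
$$
T^2=1+\frac{2}{\rho^2}\log\frac{n}{\phi},
$$
so that $T^2 \leq 2L$ and $ne^{-T^2/2} \leq k$. Consider the deterministic quantities
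\begin{equation} \label{eq:barycentres}
\ell_j=\E\lambda_j, \ \ \ \ m_j=\frac{\E\lambda_jG}{\ell_j}=\frac{\E\nabla\lambda_j}{\ell_j}, \ \ \ \ \xi_j=\frac{m_j}{\max\{T,\|m_j\|_2\}} \in B_2^d.
\end{equation}
The next lemma shows that little is lost by truncating the vectors $m_j$ at length $T$.

\begin{Lemma} \label{lemma:truncation}
One has $\inr{z_j,\xi_j} \geq 0$ for every $j$, and
$$
T\sum_{j=1}^n\ell_j\inr{z_j,\xi_j} \geq \Delta-cL^3k.
$$
\end{Lemma}

\begin{proof}
The first claim holds because $\inr{z_j,\nabla\lambda_j} \geq 0$ by \eqref{eq:derivatives}. For the second, observe that $\Delta=\sum_j\ell_j\inr{z_j,m_j}$ and $\|m_j-T\xi_j\|_2=(\|m_j\|_2-T)_+$. It is therefore enough to show that
\begin{equation} \label{eq:excess}
\sum_{j=1}^n\ell_j(\|m_j\|_2-T)_+ \leq cL^3k.
\end{equation}
Fix $j$ with $\|m_j\|_2>T$ and let $g=\inr{G,m_j}/\|m_j\|_2$. Put $r=2L \geq 2$ and let $r'$ be the conjugate index. By H\"{o}lder's inequality,
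$$
\ell_j(\|m_j\|_2-T)=\E\lambda_j(g-T) \leq \|\lambda_j\|_{L_r}\|(g-T)_+\|_{L_{r'}}.
$$
Concentration for the Lipschitz function $\sqrt{\lambda_j}$ gives
$$
\|\lambda_j\|_{L_r} \leq \bigl(\sqrt{\ell_j}+c\sqrt{\beta r}\bigr)^2 \leq c_1(\ell_j+L^3).
$$
Also, $\E(g-T)_+^{r'} \leq e^{-T^2/2}\E g_+^{r'} \leq e^{-T^2/2}$, and since $T^2 \leq r$ it follows that $\|(g-T)_+\|_{L_{r'}} \leq 2e^{-T^2/2}$. Hence the sum in \eqref{eq:excess} is at most $2c_1(\Lambda+nL^3)e^{-T^2/2}$. To conclude, recall that $\Lambda \leq 3D_0n$ and $ne^{-T^2/2} \leq k$.
\end{proof}

We turn to the averaging step, which is where the measure of $P$ is used.

\begin{Lemma} \label{lemma:averaging}
One has $\Lambda \leq cL^5k$.
\end{Lemma}

\begin{proof}
We may assume that $\Lambda \geq 1$. Set $b=T\sqrt{\rho^2-1}$ and $q=Pr(g>b)$. By \eqref{eq:tails} and the definition of $T$,
\begin{equation} \label{eq:q}
\frac{\phi}{q} \leq c\sqrt{L}\,\phi\left(\frac{n}{\phi}\right)^{1-1/\rho^2}=c\sqrt{L}\,k.
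\end{equation}
Let $\psi$ be $q^{-1}$ times the indicator of $(b,\infty)$, and let $(\hat\psi_r)_{r \geq 0}$ be its coefficients in the orthonormal Hermite basis. Thus
$$
\hat\psi_0=1, \ \ \ \ \hat\psi_1=\E(g \,|\, g>b) \geq b, \ \ \ \ \sum_{r \geq 0}\hat\psi_r^2=\frac{1}{q}.
$$
Define nonnegative functions on $\R^d$ by
$$
\psi_j(y)=\E\,\psi\Bigl(\inr{\xi_j,y}+\sqrt{1-\|\xi_j\|_2^2}\,g\Bigr).
$$
If two standard, jointly gaussian variables $g_1,g_2$ have correlation $s$, then $\E\psi(g_1)\psi(g_2)=\sum_r\hat\psi_r^2s^r$. Using an independent copy of $g$ in each factor, one has for all $i$ and $j$, including $i=j$,
\begin{equation} \label{eq:psi}
\E\psi_j(G')=1, \ \ \ \ \E\psi_j(G')G'=\hat\psi_1\xi_j, \ \ \ \ \E\psi_i(G')\psi_j(G')=\sum_{r \geq 0}\hat\psi_r^2\inr{\xi_i,\xi_j}^r.
\end{equation}
Now let
$$
Y=\frac{G+\sqrt{\rho^2-1}\,G'}{\rho} \ \ \ \ {\rm and} \ \ \ \ Z=\sum_{j=1}^n\lambda_j(G)\psi_j(G')z_j,
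$$
and note that $Y$ is a standard gaussian vector. We estimate $\E\inr{Z,Y}$ from both sides.

\vskip0.2cm
\noindent\emph{The lower estimate.} By independence, \eqref{eq:psi}, Lemma \ref{lemma:truncation} and \eqref{eq:basic},
\begin{align} \label{eq:lower}
\E\inr{Z,Y} & =\frac{\Delta}{\rho}+\frac{\sqrt{\rho^2-1}}{\rho}\,\hat\psi_1\sum_{j=1}^n\ell_j\inr{z_j,\xi_j} \geq \frac{\Delta}{\rho}+\frac{\rho^2-1}{\rho}\left(\Delta-cL^3k\right) \nonumber
\\
& \geq \rho\Delta-c_1L^3k \geq \left(1+\frac{\delta}{4}\right)\Lambda-c_2L^3k.
\end{align}

\noindent\emph{The length of $Z$.} Consider the tensors $Z_r=\sum_j\lambda_j(G)\,z_j \otimes \xi_j^{\otimes r}$. By the last part of \eqref{eq:psi},
$$
\E\|Z\|_2^2=\sum_{r \geq 0}\hat\psi_r^2\,\E\|Z_r\|_2^2.
$$
We claim that $\E\|Z_r\|_2^2 \leq 2\beta\Lambda$ for every $r$. For $r=0$ this follows from \eqref{eq:basic}, as $Z_0=w$. Let $r \geq 1$. The Poincar\'{e} inequality, applied to each coordinate, and \eqref{eq:jacobian} give
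$$
\E\|Z_r-\E Z_r\|_2^2 \leq \E\Bigl\|\sum_{j=1}^n z_j \otimes \xi_j^{\otimes r} \otimes \nabla\lambda_j\Bigr\|_2^2 \leq \beta\Lambda.
$$
To treat the mean, use \eqref{eq:barycentres} to rewrite the last factor $\xi_j$ in each term:
$$
\E Z_r=\sum_{j=1}^n\ell_j\,z_j \otimes \xi_j^{\otimes r}=\E\sum_{j=1}^n v_j \otimes \nabla\lambda_j, \ \ \ \ {\rm where} \ \ v_j=\frac{z_j \otimes \xi_j^{\otimes(r-1)}}{\max\{T,\|m_j\|_2\}}.
$$
Since $T \geq 1$ one has $\|v_j\|_2 \leq 1$. By Jensen's inequality and \eqref{eq:jacobian}, $\|\E Z_r\|_2^2 \leq \beta\Lambda$. This proves the claim, and thus
\begin{equation} \label{eq:length}
\E\|Z\|_2^2 \leq \frac{2\beta\Lambda}{q}.
\end{equation}

\noindent\emph{The upper estimate.} Let $Y_0$ be the point of $P_0$ nearest to $Y$. The coefficients in $Z$ are nonnegative and $\inr{z_j,Y_0} \leq 1$, so
$$
\E\inr{Z,Y_0} \leq \sum_{j=1}^n\E\lambda_j(G)\psi_j(G')=\Lambda.
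$$
By the Cauchy-Schwarz inequality, part $(3)$ of Lemma \ref{lemma:position}, \eqref{eq:length} and \eqref{eq:q},
\begin{equation} \label{eq:upper}
\E\inr{Z,Y} \leq \Lambda+\left(\frac{16\beta\Lambda\phi}{q}\right)^{1/2} \leq \Lambda+c_3\bigl(L^{5/2}k\Lambda\bigr)^{1/2}.
\end{equation}

Comparing \eqref{eq:lower} with \eqref{eq:upper},
$$
\frac{\Lambda}{4L} \leq c_2L^3k+c_3\bigl(L^{5/2}k\Lambda\bigr)^{1/2},
$$
and therefore $\Lambda \leq c_4L^{9/2}k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:move}]
By \eqref{eq:basic} and Lemma \ref{lemma:averaging}, $\E\|w\|_2^2 \leq \beta\Lambda+1 \leq cL^7k$. By Markov's inequality, with probability at least $3/4$ one has $\sum_j\lambda_j \leq 4\Lambda \leq 12D_0n$. On that event, for every $j$,
$$
\inr{z_j,x}=a+\frac{\log\lambda_j}{\beta} \leq a+\frac{\delta}{4\rho}=\frac{1}{D}-\frac{\delta}{4\rho}.
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dilation}]
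Put $K=\E\|w\|_2^2 \leq cL^7k$. Define $\tau$ by $\tau\sqrt{2\log(4n)}=\delta/(4\rho)$, so that $\tau^{-2} \leq cL^3$, and let
$$
U=\frac{x(G)+\tau G'}{\sqrt{1+\tau^2}}, \ \ \ \ \ \tilde{G}=\frac{G+\tau G'}{\sqrt{1+\tau^2}}.
$$
Then $\tilde{G}$ is a standard gaussian vector and $\E\|U-\tilde{G}\|_2^2 \leq K$. With probability at least $3/4$, $\max_j\inr{z_j,\tau G'} \leq \delta/(4\rho)$. By Theorem \ref{thm:move}, and since $P_0$ is convex and contains $0$, it follows that $Pr(U \in D^{-1}P_0) \geq 1/2$.

Given $G$, the vectors $x(G)+\tau G'$ and $G+\tau G'$ are gaussian with covariance $\tau^2Id$, and the relative entropy between their laws is $\|w(G)\|_2^2/(2\tau^2)$. By the joint convexity of relative entropy, $\Ent(U) \leq K/(2\tau^2)$.

It remains to undo the change of position. The vector $U_1=\Sigma^{1/2}U+\mu/D$ belongs to $D^{-1}P$ with probability at least $1/2$. By \eqref{eq:ent},
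$$
\Ent(U_1)=\Ent(U)-\frac{1}{2}\tr\log\Sigma+\frac{1}{2}\E f(U), \ \ \ \ {\rm where} \ \ f(u)=\|\Sigma^{1/2}u+\mu/D\|_2^2-\|u\|_2^2.
$$
As $\Sigma \preceq Id$, the function $f$ is concave, and so $f(U) \leq f(\tilde{G})+\langle\nabla f(\tilde{G}),U-\tilde{G}\rangle$. By part $(1)$ of Lemma \ref{lemma:position},
$$
\E f(\tilde{G})-\tr\log\Sigma=\frac{\|\mu\|_2^2}{D^2}+\tr(\Sigma-Id-\log\Sigma) \leq 2\phi
$$
and
$$
\E\|\nabla f(\tilde{G})\|_2^2 \leq 4\|\Sigma-Id\|_2^2+4\|\mu\|_2^2 \leq 16\|\Sigma^{1/2}-Id\|_2^2+4\|\mu\|_2^2 \leq 32\phi.
$$
Consequently,
$$
\Ent(U_1) \leq \frac{K}{2\tau^2}+\phi+\sqrt{8\phi K} \leq c_1L^{10}k,
$$
and the theorem follows from \eqref{eq:event} and \eqref{eq:k}.
\end{proof}

\subsection{Limitations of unions of polytopes}
We now derive the lower bounds in Theorems \ref{thm:size} and \ref{thm:tradeoff}, taking ${\cal B}=B_2^d$. Two lemmas are needed. The first says that if the pieces have few facets then there are very many of them.

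\begin{Lemma} \label{lemma:large-piece}
For every $D_0>1$ there is $c=c(D_0) \geq 1$ such that if $1<D \leq D_0$ and $B_2^d$ has a $D$-cover by $M$ polyhedra with at most $n$ facets each, then
$$
\log(4M) \geq n\left(\frac{d}{c\,n\log^{12}(en)}\right)^{D^2}.
$$
\end{Lemma}

\begin{proof}
Dilate the cover by $\sqrt{d}$ and put $\phi=\log(4M) \geq 1$. By \eqref{eq:chi}, one of the pieces, $P$, satisfies $\gamma(P) \geq e^{-\phi}$. Since $P$ is bounded, $n>d$; the claim is therefore trivial if $\phi>n$, and we may assume that $\phi \leq n$.

Let $L=\log(en)$, $\delta=1/(2L)$ and $D_1=D/(1-\delta) \leq 2D_0$. Then $D_1^{-1}P \subset (1-\delta)\sqrt{d}B_2^d$. By \eqref{eq:chi} and Theorem \ref{thm:dilation},
$$
\frac{d}{4L^2} \leq c_1L^{10}n\left(\frac{\phi}{n}\right)^{1/D_1^2} \leq e\,c_1L^{10}n\left(\frac{\phi}{n}\right)^{1/D^2},
$$
where the last step uses $D_1^{-2} \geq D^{-2}-1/L$. Solving for $\phi$ completes the proof.
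\end{proof}

The second says that a few pieces can be avoided altogether.

\begin{Lemma} \label{lemma:flat}
There is an absolute constant $c$ such that if $m \leq d/2$ and $P_1,...,P_m \subset DB_2^d$ are polyhedra with at most $n$ facets each, then some affine subspace $E$ of codimension $m$ misses all of them and satisfies
$$
\dist^2(0,E) \leq cD^2\,\frac{m\log(en)}{d}.
$$
\end{Lemma}

\begin{proof}
We construct $\R^d=E_0 \supset E_1 \supset ... \supset E_m$, where $E_i$ is a hyperplane of $E_{i-1}$ that misses $P_i$. Let $x_i$ denote the point of $E_i$ nearest to $0$. If $E_{i-1}$ already misses $P_i$, let $E_i$ be any of its hyperplanes through $x_{i-1}$. Otherwise,
$$
P_i \cap E_{i-1}=\{x \in E_{i-1} : \inr{u_j,x} \leq \alpha_j \ {\rm for \ all \ } j\}
$$
for at most $n$ unit vectors $u_j$ in the linear space $E_{i-1}-x_{i-1}$, whose dimension $d'$ is at least $d/2$. By \eqref{eq:tails} and \eqref{eq:chi}, with probability at least $1-e^{-1/4}-1/10>0$ a standard gaussian vector in that space has length at least $\sqrt{d'}/2$, while its inner products with the $u_j$ are all at most $\sqrt{2\log(10n)}$ in absolute value. Hence the space contains a unit vector $\theta$ with
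$$
\max_j|\inr{u_j,\theta}| \leq c_1\sqrt{\frac{\log(en)}{d}}.
$$
Since $\theta \perp x_{i-1}$, the point $y=x_{i-1}+2D\theta$ lies outside $DB_2^d$, and so $\inr{u_j,y}>\alpha_j$ for some $j$. Set $E_i=\{x \in E_{i-1} : \inr{u_j,x}=\inr{u_j,y}\}$. It misses $P_i$, and by Pythagoras' theorem,
$$
\|x_i\|_2^2=\|x_{i-1}\|_2^2+4D^2\inr{u_j,\theta}^2 \leq \|x_{i-1}\|_2^2+4c_1^2D^2\,\frac{\log(en)}{d}.
$$
Summing over $i$ gives the claim for $E=E_m$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:tradeoff}]
If a $D$-cover has $M \leq d/2$ pieces, apply Lemma \ref{lemma:flat} to all of them. The resulting subspace misses $B_2^d$, so $\dist(0,E)>1$. Thus, in all cases,
\begin{equation} \label{eq:many}
M(d,n,D) \geq \frac{c\,d}{D^2\log(en)},
\end{equation}
which is the lower bound in $(2)$. In the range of $(1)$, \eqref{eq:many} shows that $M \geq 2$ for large $d$. Then $\log(4M) \leq 3\log M$, and the lower bound follows from Lemma \ref{lemma:large-piece}.
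\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:size}]
Here constants depend only on $D$, and $d$ is large. Consider a $D$-cover of size $F$; we may assume that $F \leq d^{1+\kappa}$. It has at most $F$ pieces, each with at most $F$ facets. By \eqref{eq:many} it has more than $m=\lfloor d/\log^3d\rfloor$ pieces. Order them by decreasing number of facets, and let $n$ be the number of facets of $P_{m+1}$. Then $F \geq mn$.

Apply Lemma \ref{lemma:flat} to $P_1,...,P_m$, and let $x_0$ be the point of $E$ nearest to the origin, so that $\|x_0\|_2^2 \leq c_1/\log^2d$. The section $E \cap B_2^d$ is a ball of dimension $d-m \geq d/2$, with centre $x_0$ and radius $r=(1-\|x_0\|_2^2)^{1/2}$. It is covered by the polyhedra $E \cap P_i$, $i>m$. These have at most $n$ facets each, and lie within distance $D$ of $x_0$. They therefore form a $D'$-cover of the section, where
$$
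D'=\frac{D}{r} \leq D+\frac{c_2}{\log^2d} \leq 2D.
$$
By Lemma \ref{lemma:large-piece},
$$
c_3\log d \geq n\left(\frac{d}{c_4\,n\log^{12}d}\right)^{(D')^2}.
$$
The expression in parentheses is at least $d^{-c_5}$, so replacing $D'$ by $D$ costs at most a constant factor. It follows that $n^{D^2-1} \geq d^{D^2}/\log^{c_6}d$. Hence $n \geq d^\kappa/\log^{c_7}d$, and $F \geq mn \geq d^{1+\kappa}/\log^{c_8}d$.
\end{proof}

\subsection{Approximation by intersections of slabs}
In this section constants depend only on $D$ and $\eps$, and $d$ is large in terms of these parameters. We let $n$ denote the number of \emph{slabs} in each piece, and assume that $d^{1+\eps} \leq n \leq e^d$. To pass to facets one replaces $n$ by $\lfloor n/2\rfloor$ and $\eps$ by $\eps/2$, which only affects the constants.

Define $p$ and $t$ by
$$
p=Q(t)=\frac{10d\log n}{n}.
$$
Since $1/n \leq p \leq n^{-c}$, \eqref{eq:tails} shows that $t \sim_{\eps} \sqrt{\log n}$ and $e^{-t^2/2} \leq c\,p\sqrt{\log n}$. Thus, for $1 \leq r \leq D$,
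\begin{equation} \label{eq:gap}
Q\left(rt-\frac{2D}{n}\right) \leq c_1e^{-r^2t^2/2} \leq c_2\bigl(p\sqrt{\log n}\bigr)^{r^2} \leq c_3\left(\frac{d\log^{3/2}n}{n}\right)^{r^2}.
\end{equation}

Let $\Gamma,\Gamma_1,\Gamma_2,...$ be independent $n \times d$ matrices with independent standard gaussian entries. Call $\Gamma$ \emph{regular} if
$$
(t-1/n)\|v\|_2 \leq \|\Gamma v\|_\infty \leq n\|v\|_2 \ \ \ {\rm for \ all \ } v \in \R^d,
$$
and set
$$
P(\Gamma)=\{v \in \R^d : \|\Gamma v\|_\infty \leq D(t-1/n)\}.
$$
This is an intersection of $n$ slabs, and it is contained in $DB_2^d$ when $\Gamma$ is regular. Such sets are convex and contain $0$, so they cover $B_2^d$ as soon as they cover $S^{d-1}$.

\begin{Lemma} \label{lemma:regular}
The matrix $\Gamma$ is regular with probability at least $1-e^{-np/2}$.
\end{Lemma}

\begin{proof}
Let $V \subset S^{d-1}$ be an $n^{-2}$-net of cardinality at most $(3n^2)^d \leq n^{3d}=e^{0.3np}$. For $v \in V$, $Pr(\|\Gamma v\|_\infty \leq t)=(1-p)^n \leq e^{-np}$. The probability that some row of $\Gamma$ is longer than $n$ is at most $n\exp(-(n-\sqrt{d})^2/2) \leq e^{-np}$. Outside these events the upper estimate holds, and $\|\Gamma v\|_\infty \geq t-n \cdot n^{-2}$ on the whole sphere.
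\end{proof}

\begin{Lemma} \label{lemma:cover}
There is a $D$-cover of $B_2^d$ by at most $\lceil 8e^{2\Phi}d\log n\rceil$ intersections of $n$ slabs, where
$$
\Phi \leq c\,n\left(\frac{d\log^{3/2}n}{n}\right)^{D^2}.
$$
\end{Lemma}

\begin{proof}
Let $s=D(t-1/n)-1/n$ and $\Phi=nQ(s)$. The estimate on $\Phi$ is \eqref{eq:gap} for $r=D$. Since $D>1$ and $p \leq n^{-c}$, \eqref{eq:gap} also shows that $Q(s) \leq p/10$. Thus for a fixed $v \in S^{d-1}$,
$$
Pr(\|\Gamma v\|_\infty \leq s)=(1-Q(s))^n \geq e^{-2\Phi} \geq 2e^{-np/2}.
$$
By Lemma \ref{lemma:regular}, with probability at least $e^{-2\Phi}/2$ the matrix $\Gamma$ is regular and $\|\Gamma v\|_\infty \leq s$. For $M=\lceil 8e^{2\Phi}d\log n\rceil$, the probability that none of $\Gamma_1,...,\Gamma_M$ has both properties is at most $n^{-4d}$.

Let $V$ be the net from the previous proof. With probability at least $1-n^{-d}$, for every $v \in V$ there is a regular $\Gamma_i$ with $\|\Gamma_iv\|_\infty \leq s$. Every point within distance $n^{-2}$ of $v$ then belongs to $P(\Gamma_i)$. Hence the sets $P(\Gamma_i)$ for which $\Gamma_i$ is regular form a $D$-cover.
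\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:size}]
Apply Lemma \ref{lemma:cover} with $\eps=\kappa-1$ and $n=\lceil(d\log^2d)^\kappa\rceil$. Then $n^{D^2-1} \geq (d\log^2d)^{D^2}$, so $\Phi \leq 1$ for large $d$. The cover has at most $cd\log d$ pieces, each with at most $2n$ facets.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:tradeoff}]
Part $(1)$ follows from Lemma \ref{lemma:cover}, because $n(d/n)^{D^2} \geq 1$ when $n \leq d^\kappa$.

For part $(2)$ the net used above is too fine. As in \cite{Men}, we use a coarse net and show that the oscillations spoil only a minority of the blocks. Fix $1<r<D$ for which $r^2/(r^2-1)<\kappa+\eps$. Since $d \leq n^{1/(\kappa+\eps)}$, \eqref{eq:gap} implies that for $v \in S^{d-1}$,
$$
Pr(\|\Gamma v\|_\infty>rt) \leq nQ(rt) \leq n^{-c_1}.
$$
As $t \geq c\sqrt{\log n}$, there is $0<\theta<1$, depending only on $D$ and $\eps$, for which
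$$
rt+30\theta\sqrt{\log n} \leq D(t-1/n).
$$
Let $V \subset S^{d-1}$ be a $\theta$-net of cardinality at most $(3/\theta)^d$, and let $M=\lceil c_2d/\log n\rceil$. For a fixed $v \in V$, the probability that $\|\Gamma_iv\|_\infty>rt$ for at least $M/3$ indices $i \leq M$ is at most $2^Mn^{-c_1M/3} \leq n^{-c_1M/4}$. If $c_2 \geq 1$ is large enough, then with probability at least $1-e^{-d}$ this happens for no $v \in V$.

Next, consider the seminorm $\Theta(u)=M^{-1}\sum_{i=1}^M\|\Gamma_iu\|_\infty$. For a fixed $u \in S^{d-1}$ it is an $M^{-1/2}$-Lipschitz function of a standard gaussian vector, and its mean is at most $\sqrt{2\log(2n)}$. By concentration and a union bound over a $1/2$-net of cardinality at most $5^d$, with probability at least $1-e^{-d}$,
$$
\sup_{u \in B_2^d}\Theta(u) \leq 2\left(\sqrt{2\log(2n)}+3\sqrt{d/M}\right) \leq 10\sqrt{\log n}.
$$
Finally, all of $\Gamma_1,...,\Gamma_M$ are regular with probability at least $1-Mn^{-5d}$.

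Fix a realization in which the three events occur. Let $u \in S^{d-1}$ and take $v \in V$ with $\|u-v\|_2 \leq \theta$. Fewer than $M/3$ indices satisfy $\|\Gamma_iv\|_\infty>rt$, and at most $M/3$ satisfy $\|\Gamma_i(u-v)\|_\infty>30\theta\sqrt{\log n}$. For any other index, $u \in P(\Gamma_i)$. Thus $P(\Gamma_1),...,P(\Gamma_M)$ form a $D$-cover, and $M \leq (c_2+1)d/\log n$ because $n \leq e^d$.
\end{proof}

\subsection{Approximation using a sample}
We use \cite[Theorem 1.7]{Men} in the following form. Under the assumption of Corollary \ref{cor:sample}, for every $\sigma>1$ one can construct from $c_1(R,\sigma)d$ independent copies of $X$ a set ${\cal D}$ such that ${\cal B} \subset {\cal D} \subset \sigma{\cal B}$ with probability at least $1-2\exp(-c_2(R,\sigma)d)$.

\begin{proof}[Proof of Corollary \ref{cor:sample}]
Choose $1<D_1<D$ with $D_1^2/(D_1^2-1)<\kappa+\eps$, and set $\sigma=\sqrt{D/D_1}$. The procedure selects a centred ellipsoid ${\cal E}$ with ${\cal D} \subset {\cal E} \subset \sigma{\cal D}$. On the event above there is one, namely $\sigma{\cal B}$, and any such choice satisfies ${\cal B} \subset {\cal E} \subset \sigma^2{\cal B}$. The procedure returns the $D_1$-cover of ${\cal E}$ given by Theorem \ref{thm:size}. It is a $D$-cover of ${\cal B}$, and for large $d$ its size is at most $d^{1+\kappa+\eps}$.
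\end{proof}

No claim is made about the computational cost of selecting ${\cal E}$. By Theorem \ref{thm:size}, the exponent $1+\kappa$ cannot be lowered by any procedure, whatever the sample size.

\end{document}
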